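# A DIRECT PROOF OF THE ASYMPTOTIC EXPANSION OF OPTIMAL SOLUTIONS IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Shapiro 1993 proved that a consistent, $o_p(n^{-1})$-optimal solution of a stochastic program lies within $o_p(n^{-1/2})$ of the solution of the limiting program perturbed by one random linear term. The assumptions are uniform second-order growth and a Lipschitz approximation error whose gradient is $O_p(n^{-1/2})$ at the true solution and satisfies a condition of Huber's type. He gave a companion theorem for generalized equations, under monotonicity and stability conditions and similar stochastic assumptions. Each of his proofs has two stages, the first of which establishes the rate of convergence. We prove both theorems, with unchanged assumptions, by a single comparison. No preliminary rate for the estimator, perturbation lemma or calculus of generalized gradients is needed.

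*Key words.* Stochastic programming, M-estimators, parametrized programming, second-order growth, generalized equations.

**1. Introduction.** This paper concerns the error made when a program

$$
(P_0)\qquad \text{minimize } f(x)\quad\text{subject to } x\in S
$$

is replaced by the random programs

$$
(\hat P_n)\qquad \text{minimize } \psi_n(x)\quad\text{subject to } x\in S .
$$

Here $S$ is a closed subset of $\Re^m$, $f$ is real valued, and the $\psi_n$ are real-valued random functions on a common probability space. The leading example is an expected cost $f$ and its average $\psi_n$ over a sample of size $n$. In problems with recourse such averages have kinks, and the solution $x_0$ of $(P_0)$ often lies on the boundary of $S$.

The asymptotics of nonsmooth problems without constraints go back to Huber 1967. For constrained problems see King and Rockafellar 1993 and the references there. Under the assumptions recalled in §2, Shapiro 1993, Theorem 2.1, showed that an approximate solution $\hat x_n$ of $(\hat P_n)$ satisfies

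$$
\hat x_n=\bar x_n+o_p(n^{-1/2}),
$$

where $\bar x_n$ minimizes $f(x)+v_n\cdot x$ over $S$ and $v_n=\nabla(\psi_n-f)(x_0)$. Neither convexity nor differentiability of $f$ is assumed. His Theorem 3.1 is a counterpart for generalized equations, which covers random constraints.

Shapiro's proofs first compare $\hat x_n$ with $x_0$, to obtain $\hat x_n-x_0=O_p(n^{-1/2})$, and then compare $\hat x_n$ with $\bar x_n$. The proof of Theorem 2.1 applies a perturbation bound from Shapiro 1991 and Shapiro 1992 three times, together with the mean value theorem of Clarke 1983. The proof of Theorem 3.1 runs a monotonicity argument twice.

The same two stages are standard for M-estimators (Pollard 1985; van der Vaart 1998, Theorems 5.21 and 5.23). García Meixide 2026 examines the rate step in a machine-checked proof for a scalar parameter. Short arguments are available under additional structure. Hjort and Pollard 1993 compare the estimator directly with the minimizer of an approximating function, but require a convex criterion. Kuchibhotla 2018 and Davis, Drusvyatskiy and Jiang 2023, Theorem 3.1, require differentiable sample equations. These results do not contain Shapiro's theorems, and we know of no proofs in full generality other than his.

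We show that the first stage can be dropped. Put

$$
d_n=\|\hat x_n-\bar x_n\|,\qquad s_n=n^{-1/2}+d_n, \tag{1.1}
$$

and measure every error against the *random* scale $s_n$. The point $\bar x_n$ solves a deterministic problem with a parameter of order $n^{-1/2}$, and so lies within $O_p(n^{-1/2})$ of $x_0$. Hence $\hat x_n-x_0=O_p(s_n)$ by the triangle inequality alone. One comparison of $\hat x_n$ with $\bar x_n$ then yields $d_n^2=o_p(s_n^2)$. This finishes the proof, because

$$
d_n^2=o_p(s_n^2)\quad\text{implies}\quad d_n=o_p(n^{-1/2}). \tag{1.2}
$$

Indeed, the premise says that $t_n=d_n/s_n\in[0,1)$ tends to zero in probability, and $n^{1/2}d_n=t_n/(1-t_n)$.

The comparison we keep is in substance Shapiro's second one. Absorbing a small multiple of an unknown quantity, as in (1.2), is also classical; the two-stage proofs apply it to $\|\hat x_n-x_0\|$. Our contribution is to apply it to $d_n$ instead, so that one stage suffices.

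Programs with a fixed feasible set are treated in §2 and generalized equations in §3. The numbers of the theorems and the labels of the assumptions agree with Shapiro 1993. Section 4, which is not needed for the two proofs, gives an explicit error bound and examines one of the assumptions.

For positive, possibly random, $a_n$ we write $X_n=O_p(a_n)$ if $X_n/a_n$ is bounded in probability, and $X_n=o_p(a_n)$ if it tends to zero in probability. Outer probability is understood wherever measurability is in doubt. A quantity defined only on events of probability tending to one is given an arbitrary value elsewhere. Norms are Euclidean, and $x\cdot y$ is the scalar product.

**2. The case of a fixed feasible set.** Along with $(P_0)$ consider, for $v\in\Re^m$, the program

$$
(P_v)\qquad \text{minimize } f(x)+v\cdot x\quad\text{subject to } x\in S .
$$

There are two deterministic assumptions. (Shapiro's Assumption A2 is the case $v=0$ of A3.)

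ASSUMPTION A1. *The point $x_0$ is the only optimal solution of $(P_0)$.*

ASSUMPTION A3. *For some $\alpha>0$, some neighborhood $W$ of $x_0$ and all sufficiently small $v$, there is an optimal solution $\bar x=\bar x(v)\in W$ of $(P_v)$ with*

$$
\alpha\|x-\bar x\|^2\le f(x)-f(\bar x)+v\cdot(x-\bar x),\qquad x\in S\cap W. \tag{2.1}
$$

The stochastic assumptions concern the error $\delta_n=\psi_n-f$.

ASSUMPTION B1. *With probability one, each $\delta_n$ is Lipschitz continuous on a fixed neighborhood of $x_0$ and has a gradient $v_n=\nabla\delta_n(x_0)$.*

ASSUMPTION B2. $v_n=O_p(n^{-1/2})$.

ASSUMPTION B3. *With the supremum taken over the points of differentiability of $\delta_n$ in a fixed neighborhood of $x_0$,*

$$
\eta_n:=\sup_x\frac{\|\nabla\delta_n(x)-v_n\|}{n^{-1/2}+\|x-x_0\|}=o_p(1).
$$

We use the ordinary mean value inequality in the following standard form. If $R$ is Lipschitz on an open ball $U$, $b$ is continuous on $U$, and $\|\nabla R\|\le b$ wherever $\nabla R$ exists, then

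$$
|R(y)-R(x)|\le\|y-x\|\,\max_{[x,y]}b,\qquad x,y\in U. \tag{2.2}
$$

For completeness, here is the argument. By Rademacher's theorem (Evans and Gariepy 1992, §3.1), $R$ is differentiable in $U$ outside a Lebesgue null set. By Fubini's theorem, for almost every small $h\in\Re^m$ the segment $[x+h,y+h]$ meets that set only for a null set of values of its parameter. Integration along such a segment gives (2.2) for $x+h$ and $y+h$. Now let $h\to0$.

Let $\epsilon_n\ge0$ be random numbers, and let $\hat x_n$ be an $\epsilon_n$-optimal solution of $(\hat P_n)$. This means that $\hat x_n\in S$ and $\psi_n(\hat x_n)\le\psi_n(x)+\epsilon_n$ for all $x\in S$.

THEOREM 2.1 (Shapiro 1993). *Let Assumptions* A1, A3 *and* B1–B3 *be satisfied. If $\epsilon_n=o_p(n^{-1})$ and $\hat x_n\to x_0$ in probability, then*

$$
\hat x_n=\bar x(\nabla\delta_n(x_0))+o_p(n^{-1/2}).
$$

PROOF. Put $\bar x_n=\bar x(v_n)$, which by B2 is defined with probability tending to one, and define $d_n$ and $s_n$ by (1.1). Taking $x=x_0$ in (2.1) and using $f(x_0)\le f(\bar x_n)$ gives $\alpha\|x_0-\bar x_n\|^2\le v_n\cdot(x_0-\bar x_n)$. Hence

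$$
\|\bar x_n-x_0\|\le\alpha^{-1}\|v_n\|. \tag{2.3}
$$

Let $U$ be an open ball about $x_0$ contained in the neighborhoods of A3, B1 and B3. With probability tending to one it contains $\hat x_n$ and $\bar x_n$, and we work on that event.

Write $\psi_n(x)=f(x)+v_n\cdot x+R_n(x)$, where $R_n(x)=\delta_n(x)-v_n\cdot x$. By B3, $\|\nabla R_n(x)\|\le\eta_n(n^{-1/2}+\|x-x_0\|)$ at the points of differentiability in $U$. By (2.3), $\|x-x_0\|\le\alpha^{-1}\|v_n\|+d_n$ on the segment $[\bar x_n,\hat x_n]$. Therefore (2.1) at $x=\hat x_n$, followed by $\epsilon_n$-optimality and (2.2), gives

$$
\begin{aligned}
\alpha d_n^2&\le\psi_n(\hat x_n)-\psi_n(\bar x_n)+R_n(\bar x_n)-R_n(\hat x_n)\\
&\le\epsilon_n+\eta_n\bigl(s_n+\alpha^{-1}\|v_n\|\bigr)d_n .
\end{aligned}\tag{2.4}
$$

Since $s_n\ge n^{-1/2}$, we have $\epsilon_n=o_p(s_n^2)$ and $v_n=O_p(s_n)$. Also $d_n\le s_n$ and $\eta_n=o_p(1)$. Thus $d_n^2=o_p(s_n^2)$, and (1.2) applies. □

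The rate $\hat x_n-x_0=O_p(n^{-1/2})$ is now a consequence of the theorem, (2.3) and B2.

**3. Generalized equations.** Write $z=(x,y)\in\Re^m\times\Re^k$. Let $G$ be a mapping, $\Gamma_n$ random mappings and $T$ a multifunction from this space to itself, and let $\Upsilon_n$ be random vectors. Consider

$$
(Q_\xi)\qquad 0\in G(z)+\xi+T(z),
$$

and suppose that, with probability one, $\hat z_n=(\hat x_n,\hat y_n)$ solves

$$
(\hat P_n^*)\qquad 0\in\Gamma_n(z)+\Upsilon_n+T(z).
$$

In Shapiro 1993 these are first-order conditions for programs with an additional constraint $g(x)\in K$, where $K$ is a closed convex cone and $S$ is convex. There $y$ is a multiplier, $G=(\nabla_x(f+y\cdot g),-g)$, and $T$ is the normal cone mapping of the product of $S$ and the polar of $K$. The mapping $\Gamma_n$ is the possibly discontinuous sample version of $G$, and $\Upsilon_n$ is a solution error. We use nothing about this structure beyond the following assumptions, in which $\Delta_n=\Gamma_n-G$.

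ASSUMPTION A\*1. *The point $z_0=(x_0,y_0)$ is the only solution of $(Q_0)$.*

ASSUMPTION A\*2. *For some $\alpha>0$ and all $z=(x,y)$, $z'=(x',y')$ in a neighborhood of $z_0$,*

$$
[G(z)-G(z')]\cdot(z-z')\ge\alpha\|x-x'\|^2 .
$$

ASSUMPTION A\*3. *If $w\in T(z)$ and $w'\in T(z')$, then $(w-w')\cdot(z-z')\ge0$.*

ASSUMPTION A\*4. *For some $L>0$ and all sufficiently small $\xi$, there is a solution $\bar z(\xi)$ of $(Q_\xi)$ with $\|\bar z(\xi)-z_0\|\le L\|\xi\|$.*

ASSUMPTION B\*1. $\zeta_n:=\Delta_n(z_0)=O_p(n^{-1/2})$.

ASSUMPTION B\*2. *With the supremum taken over a fixed neighborhood of $z_0$,*

$$
\sup_z\frac{\|\Delta_n(z)-\zeta_n\|}{n^{-1/2}+\|z-z_0\|}=o_p(1).
$$

ASSUMPTION B\*3. $\hat y_n-y_0=O_p(n^{-1/2}+\|\hat x_n-x_0\|)$.

Let $W$ be the intersection of the neighborhoods in A\*2 and B\*2. If $z,z'\in W$ solve $(Q_\xi)$ and $(Q_{\xi'})$, respectively, then A\*3 applies to $w=-G(z)-\xi$ and $w'=-G(z')-\xi'$. Adding the inequality of A\*2 gives

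$$
\alpha\|x-x'\|^2\le(\xi'-\xi)\cdot(z-z'). \tag{3.1}
$$

Note also that $\hat z_n$ solves $(Q_{\xi_n})$ with $\xi_n=\Delta_n(\hat z_n)+\Upsilon_n$.

THEOREM 3.1 (Shapiro 1993). *Let Assumptions* A\*1–A\*4 *and* B\*1–B\*3 *be satisfied, and put $\bar z_n=(\bar x_n,\bar y_n)=\bar z(\zeta_n)$. If $\Upsilon_n=o_p(n^{-1/2})$ and $\hat x_n\to x_0$ in probability, then*

$$
\hat x_n=\bar x_n+o_p(n^{-1/2}).
$$

PROOF. Define $d_n$ and $s_n$ by (1.1). By A\*4 and B\*1, $\bar z_n-z_0=O_p(n^{-1/2})$. By B\*3, $\hat z_n\to z_0$ in probability. So both points lie in $W$ with probability tending to one.

The triangle inequality gives $\hat x_n-x_0=O_p(s_n)$, and then B\*3 gives $\hat z_n-z_0=O_p(s_n)$. Hence $\hat z_n-\bar z_n=O_p(s_n)$ and, by B\*2 and the assumption on $\Upsilon_n$, $\xi_n-\zeta_n=o_p(s_n)$. Now (3.1) yields

$$
\alpha d_n^2\le(\zeta_n-\xi_n)\cdot(\hat z_n-\bar z_n)=o_p(s_n^2),
$$

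and (1.2) applies. □

**4. A discussion of the assumptions.** Inequality (2.4) holds for each realization separately, and its derivation uses neither B2 nor the order of $\epsilon_n$. Suppose that A1, A3 and B1 hold, that $\bar x_n$ is defined, that $\hat x_n,\bar x_n\in U$, and that $\eta_n\le\alpha/2$. Move the term $\eta_nd_n^2$ in (2.4) to the left, and recall that $d^2\le ad+c$ with $a,c\ge0$ implies $d\le a+c^{1/2}$. The result is

$$
\|\hat x_n-\bar x_n\|\le\frac{2\eta_n}{\alpha}\Bigl(n^{-1/2}+\frac{\|v_n\|}{\alpha}\Bigr)+\Bigl(\frac{2\epsilon_n}{\alpha}\Bigr)^{1/2}. \tag{4.1}
$$

Thus any rates available for $\eta_n$, $v_n$ and $\epsilon_n$ translate into a rate for the remainder in Theorem 2.1. Sufficient conditions for B1–B3 in the case of sample averages, including problems with fixed recourse, are given in Shapiro 1993, §4.

Assumption B\*3 differs from the others in being a quantitative condition on the solutions $\hat z_n$ themselves. It can be replaced by consistency of the multipliers. The proof below uses a familiar device for monotone mappings, the one which shows that they are single valued at points of lower semicontinuity (cf. Kenderov 1975).

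PROPOSITION 4.1. *Under the hypotheses of Theorem* 3.1 *other than* B\*3, *Assumption* B\*3 *holds if and only if $\hat y_n\to y_0$ in probability.*

PROOF. Necessity follows from the consistency of $\hat x_n$. For sufficiency, choose $\beta>0$ such that, whenever $\|\xi\|<\beta$, Assumption A\*4 applies and $\bar z(\xi)\in W$. We claim that for such $\xi$ *every* solution $z\in W$ of $(Q_\xi)$ satisfies

$$
\|z-z_0\|\le L\|\xi\|. \tag{4.2}
$$

We may assume $z\ne z_0$. Put $u=(z-z_0)/\|z-z_0\|$ and, for small $t>0$, $z'=\bar z(\xi-tu)$. By (3.1), $u\cdot(z-z')\le0$. Hence

$$
\|z-z_0\|=u\cdot(z-z_0)\le u\cdot(z'-z_0)\le L\|\xi-tu\|,
$$

and (4.2) follows as $t\downarrow0$.

Now suppose that $\hat z_n\to z_0$ in probability. By B\*1, B\*2 and the assumption on $\Upsilon_n$,

$$
\|\xi_n\|\le O_p(n^{-1/2})+o_p(1)\|\hat z_n-z_0\|=o_p(1).
$$

So (4.2) applies to $\hat z_n$ and $\xi_n$ with probability tending to one. It gives $(1-o_p(1))\|\hat z_n-z_0\|\le O_p(n^{-1/2})$, which implies B\*3. □
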